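\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newcommand{\I}{\mathcal{I}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\stmt}[1]{\bigskip\noindent{\large #1}:}

\begin{document}

\title{Efficient Estimation of the Dynamic Panel Data Model without Normality or Invariance}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Barbosa and Moreira (2017) show that, in a short dynamic panel with normal errors, maximum invariant likelihood is efficient among regular invariant estimators. We remove normality, invariance and regularity. For fixed $T\geq3$, nonrandom effects and initial observations, and i.i.d.\ errors with an unknown law, we find the exact local asymptotic minimax risk for the autoregressive coefficient, and we construct a single estimator that attains it. The conditions are finite second moments, finite Fisher information and, for the lower bound only, an error characteristic function without zeros.

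When the errors are normal, knowing this does not lower the bound. Our estimator is then strictly more precise than the conditional invariant likelihood estimator, unless the effects follow a normal linear regression on the initial observations. The ratio of variances is unbounded. When the errors are not normal, efficiency requires restrictions that involve several individuals at once, and the estimator is root-$N$ consistent even at the unit root.
\end{abstract}

\section{Introduction}

Barbosa and Moreira (2017), building on Moreira (2009) and Chamberlain and Moreira (2009), study the autoregressive panel with fixed effects, normal errors and a fixed number of periods. Their Theorem 1 states that the maximum invariant likelihood estimator (MILE) is efficient among regular estimators that are invariant to rotations of the cross section. They go on to show that MILE is more precise than the estimator of Lancaster (2002), and that conditioning on the first observation is more precise still. Two questions remain. Can an estimator outside the invariant class do better? And what is the best possible precision when the error law is unknown?

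We answer both questions. The model implies three families of polynomial identities for the characteristic function of the residuals. A regularized combination of their sample versions gives an estimator with asymptotic variance at most $1/\I$, where $\I$ is the squared norm of a projection of the score. Conversely, no estimator has a smaller local maximum risk, so the three families exhaust the information in the model. With normal errors $\I$ has a closed form. It shows that MILE uses a linear predictor of the individual effect where efficiency calls for the conditional mean.

The closest earlier result is due to Park, Sickles and Simar (2007). They obtain an efficient estimator for a dynamic panel with normal errors and random effects of unknown density, and the efficient score in our normal case is essentially theirs. Bonhomme (2012) leaves the effects unrestricted but parametrizes the error law. Zhang (2026) develops invariant likelihoods for parametric nonnormal errors, and recovers Lancaster's criterion in the dynamic model. Hirano (2002) gives a Bayesian analysis with a flexible error law. Ahn and Schmidt (1995) obtain efficiency relative to second-moment restrictions. The bounds of Hahn and Kuersteiner (2002) and Bai (2013, 2023) assume normality and a growing number of periods. We know of no earlier estimator shown to be efficient for fixed $T$ when both the error law and the effects are nonparametric.

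Several of our tools are borrowed. Kotlarski (1967) showed that the joint characteristic function of two differences determines the error law up to location, and Horowitz and Markatou (1996) brought deconvolution to panels. Efficient estimation from characteristic functions in parametric models is due to Feuerverger and McDunnough (1981), and ridge weighting of many moments to Carrasco and Florens (2000). The passage between fixed and random incidental parameters follows Bickel and Klaassen (1986); see also Pfanzagl (1993). The main new step is the proof that the identities lose no information.

Section 2 introduces the model and the information bound. Section 3 defines the estimator and states the main theorem. Section 4 compares it with the invariant likelihood estimators. Section 5 treats nonnormal errors and moment conditions, and Section 6 concludes. Proofs are in the Appendix.

\section{The Model and the Information Bound}

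Let $T\geq3$ be fixed and let
\begin{equation}
y_{i,t+1}=\rho y_{i,t}+\eta_i+u_{i,t},\qquad i=1,\dots,N;\quad t=1,\dots,T,
\end{equation}
where the $u_{i,t}$ are i.i.d.\ with unknown law $Q$. The effects $\eta_i$ and the initial observations $x_i=y_{i,1}$ are constants. Barbosa and Moreira (2017) take $Q=N(0,\sigma^2)$.

Let $J$ be the $T\times T$ matrix with ones on the first subdiagonal and zeros elsewhere. Put $D(r)=I_T-rJ$ and $F(r)=JD(r)^{-1}$. The $(t,s)$ entry of $F(r)$ is $r^{t-s-1}$ for $t>s$ and zero otherwise. We write $F=F(\rho)$. Define
\[
\widetilde y_i=(y_{i,2}-x_i,\dots,y_{i,T+1}-x_i)',\qquad e_i(r)=D(r)\widetilde y_i,\qquad \alpha_i=\eta_i-(1-\rho)x_i .
\]
Then
\begin{equation}
e_i(\rho)=\alpha_i1_T+u_i,\qquad e_i(r)=\{I_T+(\rho-r)F\}e_i(\rho). \label{res}
\end{equation}
We keep $x_i$ as data, so nothing is lost by the subtraction.

Let $G_N$ be the empirical distribution of the pairs $(x_i,\alpha_i)$. Let $P_{G,Q}$ be the law of $z=(x,e)$, where $e=\alpha1_T+u$ and $(x,\alpha)\sim G$ is independent of $u\sim Q^{\otimes T}$. The average of the laws of $(x_i,e_i(\rho))$ is $P_{G_N,Q}$. Our results are local to a reference point $(\rho,G,Q)$. We write $P=P_{G,Q}$ and $P[g]=\int g\,dP$.

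\medskip\noindent\textbf{Assumption A.} The value $\rho$ is interior to a known compact interval $\mathcal R$, and $\int\alpha^2dG<\infty$. The law $Q$ has mean zero, variance $\sigma^2<\infty$, and an absolutely continuous density $f$ with $\mathcal J=\int f'^2/f<\infty$.

\medskip\noindent\textbf{Assumption B.} The characteristic function $\varphi_Q$ of $Q$ has no real zeros.

\medskip
The interval $\mathcal R$ may contain unit and explosive roots. The law $G$ may be discrete, and $\alpha$ may depend on $x$ in any way. Assumption B is the usual deconvolution condition. It holds for all infinitely divisible laws and all scale mixtures of normals.

The characteristic function of $z$ has the product form
\begin{equation}
\varphi(\xi,s)=E\exp\{\ii(\xi x+s'e)\}=\varphi_G(\xi,S_T)\prod_{t=1}^T\varphi_Q(s_t),\qquad S_t=s_1+\dots+s_t . \label{prod}
\end{equation}
Put $\varphi_1(\xi,a)=\varphi(\xi,(a,0,\dots,0))$ and $W(a,b)=\varphi(0,(a,b,-a-b,0,\dots,0))$. Under (\ref{prod}), $W(a,b)=\varphi_Q(a)\varphi_Q(b)\varphi_Q(-a-b)$. Substitution gives, for all arguments and all permutation matrices $\Pi$,
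\begin{align}
\varphi(\xi,s)&=\varphi(\xi,\Pi s), \label{R1}\\
W(a,b)\,W(a+b,c)\,W(b+c,0)&=W(b,c)\,W(a,b+c)\,W(a+b,0), \label{R2}\\
\varphi(\xi,s)\prod_{t=2}^TW(S_t,0)&=\varphi_1(\xi,S_T)\prod_{t=2}^TW(S_{t-1},s_t). \label{R3}
\end{align}
The verification uses only the product form and the fact that its factors equal one at the origin.

For a law $P'$ on $\mathbb R^{1+T}$, consider the differences between the two sides of (\ref{R1})--(\ref{R3}) at rational arguments. Enumerate their real and imaginary parts. The $j$th of them involves at most $2T$ frequencies, of norm at most $n_j$ say. Multiply it by $2^{-j}(1+n_j)^{-2}$ and call the result $\Psi_j(P')$. Its gradient is the real trigonometric polynomial $g_{j,P'}$, given by the product rule, for which
\[
\frac{d}{d\epsilon}\Psi_j(P'+\epsilon\Delta)\Big|_{\epsilon=0}=\int g_{j,P'}\,d\Delta
\]
for every finite signed measure $\Delta$. Write $g_j=g_{j,P}$. Since $\Psi_j$ is homogeneous and vanishes at $P$, we have $P[g_j]=0$. Moving $G$ toward a point mass preserves (\ref{prod}), so in fact
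\begin{equation}
E\,g_j(x,\alpha1_T+u)=0\quad\text{for every fixed }(x,\alpha). \label{unb}
\end{equation}
This holds for any $G$ and $Q$, with or without Assumption A.

Let $\psi=-f'/f$ and $\psi(u)=(\psi(u_1),\dots,\psi(u_T))'$. For a matrix $C$ with zero diagonal, put $\ell_C=E[\psi(u)'Ce\mid z]$. Because $(Ce)_t$ is independent of $u_t$, this function is square integrable. Integration by parts gives
\begin{equation}
P[\ell_C\,g]=P[(Ce)'\nabla g] \label{ibp}
\end{equation}
for trigonometric polynomials $g$, where $\nabla$ is the gradient in $e$. By (\ref{res}), $\ell_F$ is the score for $\rho$. Let $\mathcal H$ be the closed span of $g_1,g_2,\dots$ in $L^2(P)$, and define
\begin{equation}
\ell^*=\operatorname{Proj}_{\mathcal H}\ell_F,\qquad \I=P[\ell^{*2}]. \label{info}
\end{equation}

The bound splits in two. Let $\mathcal Sg$ be the average of $g(x,\Pi e)$ over all permutations, and put
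\[
\kappa=\frac{1_T'F1_T}{T(T-1)},\qquad \bar F=\kappa(1_T1_T'-I_T),\qquad A=F-\bar F .
\]
The average of $\Pi'F\Pi$ is $\bar F$, so $\mathcal S\ell_F=\ell_{\bar F}$ and $\mathcal S\ell_A=0$. Trigonometric polynomials with rational frequencies are dense in $L^2(P)$. The gradients of (\ref{R1}) therefore have closed span $\{g:\mathcal Sg=0\}$. Hence $\ell_A\in\mathcal H$, $\ell_A\perp\ell_{\bar F}$, and
\begin{equation}
\I=\I_A+\I_S,\qquad \I_A=P[\ell_A^2],\qquad \I_S=P[(\operatorname{Proj}_{\mathcal H}\ell_{\bar F})^2]. \label{split}
\end{equation}

\stmt{Lemma 1} Let Assumption A hold.

(A) If the law $P^r$ of $(x,\{I_T+(\rho-r)F\}e)$ satisfies (\ref{R1}), then $r=\rho$.

(B) $\I=0$ if and only if $\rho=1$, $\alpha=0$ almost surely, and $Q$ is normal. If $\rho=1$ and $\alpha=0$ almost surely, then $\I_A=T(T-1)(\sigma^2\mathcal J-1)/4$.

\section{The Estimator and Its Efficiency}

Choose any $K_N\to\infty$ and any $\lambda_N\downarrow0$ with $N\lambda_N^4\to\infty$. Let $\widehat P(r)$ be the empirical distribution of $(x_i,e_i(r))$. Let $\widehat\Psi(r)$ and $\widehat g_r$ be the vectors of the first $K_N$ functionals and gradients at $\widehat P(r)$. Put
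\[
\widehat\Gamma(r)=-\partial_r\widehat\Psi(r),\qquad \widehat\Omega(r)=\widehat P(r)[\widehat g_r\widehat g_r'] .
\]
Let $\tilde\rho$ be the smallest minimizer of $|\widehat\Psi(r)|$ over $\mathcal R$. The estimator is
\begin{equation}
\hat\rho=\tilde\rho+\frac{\hat b'\widehat\Psi(\tilde\rho)}{\hat b'\widehat\Gamma(\tilde\rho)+\lambda_N},\qquad
\hat b=\{\widehat\Omega(\tilde\rho)+\lambda_NI\}^{-1}\widehat\Gamma(\tilde\rho). \label{est}
\end{equation}
It involves no density estimate and no division by a characteristic function.

Let $\operatorname{dist}(G',G)$ be the bounded Lipschitz distance plus $|\int\alpha^2d(G'-G)|$, and define $\operatorname{dist}(Q',Q)$ in the same way with $u^2$. Let $\mathcal U_N(\delta)$ consist of all coefficients $r\in\mathcal R$, arrays $(x_i,\eta_i)_{i\leq N}$ and error laws $Q'$ with
\[
|r-\rho|+\operatorname{dist}(G_N,G)+\operatorname{dist}(Q',Q)\leq\delta ,
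\]
where $G_N$ is formed from $\alpha_i=\eta_i-(1-r)x_i$. The laws $Q'$ need not be centered or have densities. Let $L$ be a bounded, continuous, even loss that is nondecreasing on $[0,\infty)$. For an estimator $\check\rho$, put
\[
R_N(\check\rho,\delta)=\sup_{\mathcal U_N(\delta)}E\,L\big(\sqrt N(\check\rho-r)\big).
\]
Below, $Z\sim N(0,1)$. ``Asymptotically $N(0,V_N)$'' means convergence in law to $N(0,V)$ along each subsequence on which $V_N\to V$.

\stmt{Theorem 2} Let Assumption A hold.

(A) Let the data have parameters $\rho_N\to\rho$, $G_N\to G$ weakly and $Q_N\to Q$ weakly, with $\int\alpha^2dG_N$ and $\int u^2dQ_N$ bounded. Then $\hat\rho\to_p\rho$. If $\I>0$, then $\sqrt N(\hat\rho-\rho_N)$ is asymptotically $N(0,V_N)$, where $\limsup V_N\leq1/\I$.

(B) Let Assumption B hold as well. For every sequence of estimators $\check\rho$ and every $\delta>0$,
\begin{equation}
\liminf_{N\to\infty}R_N(\check\rho,\delta)\geq E\,L(Z/\sqrt{\I}), \label{lower}
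\end{equation}
where the right side is $\sup L$ if $\I=0$. If $\I>0$, the estimator (\ref{est}) attains the bound:
\[
\lim_{\delta\downarrow0}\limsup_{N\to\infty}R_N(\hat\rho,\delta)=E\,L(Z/\sqrt{\I}).
\]

(C) If $Q$ is normal, (\ref{lower}) remains true when $\mathcal U_N(\delta)$ is restricted to centered normal error laws.

\bigskip
Part (B) imposes neither invariance nor regularity on the competing estimators. Part (C) says that $\hat\rho$, which makes no use of normality, is also optimal among all estimators in the model of Barbosa and Moreira (2017).

The difficulty in part (B) is that a direction which respects the linearized identities need not come from a perturbation of $(G,Q)$. Recovering such a perturbation is an ill-posed deconvolution problem. We show that it becomes exactly solvable after a suitable noise, with arbitrarily small variance, is added to the effects and to the errors. The least favorable submodels therefore pass arbitrarily close to the reference point, though not necessarily through it.

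\section{The Invariant Likelihood and a Decomposition of the Efficient Score}

In this section $Q=N(0,\sigma^2)$ and $0<\int x^2dG<\infty$. Put
\[
v=\frac{1_T'e}{T},\qquad H=I_T-\frac{1_T1_T'}{T},\qquad d=A'1_T,\qquad \I_0=\sum_{t>s}(\rho^{t-s-1}-2\kappa)^2 .
\]
The last two entries of $d$ differ by one, so $d\neq0$. For a predictor $\mu=\mu(x,v)$ of the effect, define
\[
\ell^\mu=(e'Ae-\mu\,d'e)/\sigma^2 .
\]
Three predictors matter: the linear projection $\mu_M$ of $\alpha$ on $v$, its linear projection $\mu_{M1}$ on $(v,x)$, and the conditional mean $\mu_*=E[\alpha\mid x,v]$. The projections have no intercept. With $\gamma=E[x\alpha]/E[x^2]$, $\omega^2=E[\alpha^2]/\sigma^2$ and $\omega_1^2=E[(\alpha-\gamma x)^2]/\sigma^2$,
\[
\frac{E\mu_M^2}{\sigma^2}=\frac{T\omega^4}{1+T\omega^2},\qquad
\frac{E\mu_{M1}^2}{\sigma^2}=\frac{\gamma^2Ex^2}{\sigma^2}+\frac{T\omega_1^4}{1+T\omega_1^2}.
\]

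Theorem 1(B) and Lemma 6(B) of Barbosa and Moreira (2017) give the limit distributions of MILE for the differenced data and of its version conditional on the first observation. Multiply their information matrices by $T$, and in the first one take the Schur complement of the $\omega^2$ entry. Using $|d|^2=1_T'FF'1_T-T(T-1)^2\kappa^2$, the inverse asymptotic covariance matrix for $(\rho,\sigma^2)$ at rate $\sqrt N$ becomes
\begin{equation}
\begin{bmatrix}
\operatorname{tr}(FF')-2(T-1)^2\kappa^2+|d|^2E\mu^2/\sigma^2 & -(T-1)\kappa/\sigma^2\\
-(T-1)\kappa/\sigma^2 & (T-1)/(2\sigma^4)
\end{bmatrix}, \label{BM}
\end{equation}
with $\mu=\mu_M$ and $\mu=\mu_{M1}$, respectively. Let $1/\I_M$ and $1/\I_{M1}$ be the resulting asymptotic variances for $\rho$.

\stmt{Theorem 3} Let Assumption A hold with $Q$ normal and $0<\int x^2dG<\infty$.

(A) The efficient score has the orthogonal decomposition
\[
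\ell^*=\ell^{\mu_M}+(\ell^{\mu_{M1}}-\ell^{\mu_M})+(\ell^{\mu_*}-\ell^{\mu_{M1}}).
\]
The numbers $\I_M$, $\I_{M1}$ and $\I$ equal $\I_0+|d|^2E\mu^2/\sigma^2$ at $\mu=\mu_M$, $\mu_{M1}$ and $\mu_*$. In particular,
\[
\I_M\leq\I_{M1}\leq\I=\I_{M1}+|d|^2E(\mu_*-\mu_{M1})^2/\sigma^2 .
\]

(B) $\I=\I_{M1}$ if and only if $\alpha-\gamma x$ is independent of $x$ and has a centered, possibly degenerate, normal law. For each $T$, the ratio $\I/\I_{M1}$ is unbounded over $G$ and $|\rho|<1$.

(C) Let $\hat\sigma^2=\sum_i|He_i(\hat\rho)|^2/\{N(T-1)\}$. In the setting of Theorem 2(A) with $\rho_N=\rho$, $Q_N=Q$ and $\I>0$, $\sqrt N(\hat\sigma^2-\sigma^2)$ is asymptotically centered normal with variance
\[
2\sigma^4/(T-1)+4\kappa^2\sigma^4V_N .
\]
The two invariant likelihood estimators of $\sigma^2$ have this variance with $1/\I_M$ and $1/\I_{M1}$ in place of $V_N$.

\bigskip
The second term of the decomposition is the gain from conditioning found in Lemma 7 of Barbosa and Moreira (2017).\footnote{Lancaster's score is $\ell^v$. We start from $\ell^{\mu_M}$ because $\ell^v$ and $\ell^{\mu_M}-\ell^v$ have covariance $d'A1_T/T$, which is $-1/9$ at $T=3$, $\rho=0$. The zero covariance displayed in Theorem 5 of the 2017 paper thus does not hold in general. Its conclusion that Lancaster's estimator is inefficient is unaffected.} The third term is lost by imposing rotation invariance. In the example behind part (B), most effects are zero and a few are large.

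The comparison concerns designs in which the second moments of $G_N$ converge to those of $G$. If a vanishing fraction of individuals carries a fixed share of $\sum_i\alpha_i^2$, then $G$ does not record that share, and we make no claim of dominance.

\section{Nonnormal Errors and Moment Conditions}

The estimators of Arellano and Bond (1991) and Ahn and Schmidt (1995) use functions $g(z)$ of one individual's data that have mean zero whatever $x$, $\alpha$ and $Q$ may be. Any such function satisfies $\mathcal Sg=0$. To see this, let $\alpha+u_t$ take the values $e_1,\dots,e_T$ with probabilities $p_1,\dots,p_T$. The mean of $g$ is a homogeneous polynomial in these probabilities, and its coefficient on $p_1\cdots p_T$ is $T!\,\mathcal Sg(x,e)$. The normal quasi-likelihood scores $\ell^\mu$ also satisfy $\mathcal S\ell^\mu=0$.

When $\mathcal Sg=0$, the sandwich variance obeys
\[
P[g^2]/(P[\ell_Fg])^2=P[g^2]/(P[\ell_Ag])^2\geq1/\I_A .
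\]
All these methods therefore miss the term $\I_S$ in (\ref{split}).

\stmt{Theorem 4} Let Assumptions A and B hold and let $\kappa\neq0$, as is the case for all $\rho\geq-1$. Then $\I_S=0$ if and only if $Q$ is normal.

\bigskip
Thus, for each nonnormal law covered by the theorem, no collection of such moment conditions is efficient, however many higher moments it includes. The missing information is in (\ref{R2}) and (\ref{R3}). These multiply expectations, and so use the fact that different individuals share one error law.

Nonnormality also changes the rate at the unit root. When $\rho=1$ and $\eta_i=0$, the normal quasi-likelihood estimators and the generalized versions of Lancaster's estimator converge at rate $N^{1/4}$ (Kruiniger, 2013, 2025). By Lemma 1 and Theorem 2(A), $\hat\rho$ is root-$N$ consistent there for every nonnormal law that satisfies Assumption A. For Laplace errors, $\sigma^2\mathcal J=2$ and its asymptotic variance is at most $4/\{T(T-1)\}$. Nonnormality plays a similar role in the errors-in-variables model of Reiers\o l (1950).

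\section{Conclusion}

In a short autoregressive panel, one estimator attains the local minimax bound without knowledge of the error law or of the distribution of the effects. Under normality it matches the conditional invariant likelihood estimator when the effects follow a normal linear regression on the first observation, and improves on it otherwise.

The results have limits. The identities need $T\geq3$, and we have not proved the lower bound when $\varphi_Q$ has zeros. The theory is first order and gives no guidance on $K_N$ and $\lambda_N$ in a given sample. Models with covariates or with time-varying error laws also have characteristic functions of product form, and are natural next cases.

\appendix
\section{Proofs}

\subsection{Two facts about normal errors}

Let $Q=N(0,\sigma^2)$ and let $C$ be a linear combination of $I_T$ and $1_T1_T'$. Then $|(I_T+hC)s|^2$ is a linear combination of $|s|^2$ and $S_T^2$. The characteristic function of $(x,(I_T+hC)e)$ thus has product form, and every $\Psi_j$ vanishes at its law. Differentiating at $h=0$ gives
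\begin{equation}
P[(Ce)'\nabla g_j]=0\quad\text{for all }j. \label{N1}
\end{equation}
With $C=\bar F$, (\ref{ibp}) shows that $\I_S=0$. Now $\psi(u)=(e-\alpha1_T)/\sigma^2$, and $w=He\sim N(0,\sigma^2H)$ is independent of $(x,\alpha,v)$. Hence $\ell^*=\ell_A=\ell^{\mu_*}$.

Next let $\mu(x,v)$ be square integrable with $E[\mu v]=E[\alpha^2]$, as all three predictors are. Put $\widetilde A=A+A'$. Since $1_T'A1_T=0$,
\begin{equation}
\sigma^2\ell^\mu=w'Aw+(v\widetilde A1_T-\mu d)'w . \label{lmu}
\end{equation}
The two terms are uncorrelated. The first has mean zero and variance $\sigma^4\|H\widetilde AH\|^2/2$, in the Frobenius norm. As $A$ is Toeplitz, $|A1_T|=|d|$, so $2d'\widetilde A1_T=|\widetilde A1_T|^2$. Since $Ev^2-E\mu v=\sigma^2/T$, the second term has variance $\sigma^4|\widetilde A1_T|^2/T+\sigma^2|d|^2E\mu^2$. Finally, $\|H\widetilde AH\|^2+2|\widetilde A1_T|^2/T=\|\widetilde A\|^2=2\I_0$. Therefore
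\begin{equation}
P[(\ell^\mu)^2]=\I_0+|d|^2E\mu^2/\sigma^2 . \label{N2}
\end{equation}

\subsection{Proof of Lemma 1}

Let $\Sigma=P[ee']=\sigma^2I_T+E[\alpha^2]1_T1_T'$.

(A) Scale $\Sigma$ to have unit diagonal and off-diagonal entries $\tau\in[0,1)$. Suppose $h=\rho-r\neq0$ and put $M=I_T+hF$. By (\ref{R1}), $M\Sigma M'$ has equal diagonal entries and equal off-diagonal entries. The matrix $M$ is lower triangular, and its leading $3\times3$ block has rows $(1,0,0)$, $(h,1,0)$ and $(h\rho,h,1)$.

Equating entries $(1,1)$ and $(2,2)$ gives $h=-2\tau$, so $\tau\neq0$. Equating $(1,2)$ and $(1,3)$ gives $\rho+\tau=1$. Equating $(1,1)$ and $(3,3)$ then gives $0=h^2\rho(\rho+2\tau-1)=h^2\rho\tau$. Thus $\rho=0$ and $\tau=1$, a contradiction.

(B) If $\rho=1$ and $\alpha=0$, then $\ell_A=\frac12\sum_{t>s}\{\psi(u_t)u_s-\psi(u_s)u_t\}$. The summands are uncorrelated. Each has variance $2(\sigma^2\mathcal J-1)$, because $E[\psi(u_t)u_t]=1$. This gives the formula for $\I_A$. By the Cauchy--Schwarz inequality it vanishes exactly when $\psi$ is linear, that is, when $Q$ is normal. In that case $\I_S=0$ too, so $\I=0$.

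Conversely, let $\I=0$, so that $\ell_A=0$. By (\ref{ibp}), $P[s'Ae\exp(\ii ts'e)]=0$ for all $s$ and all $t\neq0$. Differentiating at $t=0$ gives $s'A\Sigma s=0$ for all $s$. Coordinate vectors give $E[\alpha^2]A1_T=0$. The first two entries of $A1_T$ differ by one, so $\alpha=0$ almost surely. Then $A+A'=0$, whose entries $(2,1)$ and $(3,1)$ give $1=2\kappa=\rho$. The previous paragraph shows that $Q$ is normal. \hfill$\square$

\subsection{Proof of Theorem 2(A)}

Let $P_N=P_{G_N,Q_N}$ and $z_i=(x_i,e_i(\rho_N))$. Let $\mathbf g_N$ be the vector of the first $K_N$ gradients at $P_N$. Put $\Omega_N=P_N[\mathbf g_N\mathbf g_N']$, and let $\Gamma_N$ have entries $P_N[(F(\rho_N)e)'\nabla g_{j,P_N}]$. Constants $c$ do not depend on $N$ or $K_N$. The weights in $\Psi_j$ give $|\mathbf g_N|\leq c$ and $|\Gamma_N|\leq c$. By (\ref{unb}), each $\mathbf g_N(z_i)$ has mean zero.

\emph{Step 1: expansions.} Let $\hat\varphi(r)$ be the characteristic function of $\widehat P(r)$ at a frequency of norm at most $n$. Then
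\[
|\hat\varphi|\leq1,\qquad |\partial_r^l\hat\varphi|\leq n^lN^{-1}\textstyle\sum_i|\widetilde y_i|^l\quad(l=1,2),\qquad N^{-1}\sum_iE|\widetilde y_i|^2\leq c .
\]
At $r=\rho_N$, the mean of $\hat\varphi$ is the characteristic function of $P_N$ and its variance is at most $1/N$. The variance of $\partial_r\hat\varphi$ is at most $cn^2/N$.

The entries of $\widehat\Psi$, $\widehat\Gamma$ and $\widehat\Omega$ are weighted polynomials in such quantities, of bounded degree and with a bounded number of terms. Those of $\widehat\Gamma$ are linear in the derivatives. The weights make the entrywise bounds summable. It follows that
\begin{gather}
\sup_{r\in\mathcal R}\big(|\partial_r\widehat\Psi|+|\partial_r^2\widehat\Psi|+\|\partial_r\widehat\Omega\|\big)=O_p(1), \label{E1}\\
|\widehat\Gamma(\rho_N)-\Gamma_N|+\|\widehat\Omega(\rho_N)-\Omega_N\|=O_p(N^{-1/2}), \label{E2}\\
\widehat\Psi(\rho_N)=N^{-1}\textstyle\sum_i\mathbf g_N(z_i)+O_p(N^{-1})=O_p(N^{-1/2}). \label{E3}
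\end{gather}
For (\ref{E3}) we use $\Psi_j(P_N)=0$. The $j$th Taylor remainder is at most $c2^{-j}$ times a sum of $2T$ squared errors $|\hat\varphi-E\hat\varphi|^2$.

\emph{Step 2: the preliminary estimator.} For fixed $j$ and $r$, $\widehat\Psi_j(r)\to_p\Psi_j(P^r)$, and $|\widehat\Psi_j|\leq2^{1-j}$. With (\ref{E1}), this gives $|\widehat\Psi(r)|^2\to_p\sum_j\Psi_j(P^r)^2$ uniformly on $\mathcal R$. The limit is continuous and, by Lemma 1(A), vanishes only at $\rho$. Hence $\tilde\rho\to_p\rho$.

Also $|\widehat\Psi(\tilde\rho)|\leq|\widehat\Psi(\rho_N)|=O_p(N^{-1/2})$. The correction in (\ref{est}) is therefore $O_p(N^{-1/2}\lambda_N^{-2})=o_p(1)$, and $\hat\rho$ is consistent.

From now on let $\I>0$. Bounded second moments make $|e|$ uniformly integrable under $P_N$. So, entry by entry,
\begin{equation}
\Gamma_{N,j}\to P[\ell_Fg_j],\qquad\Omega_{N,jl}\to P[g_jg_l]. \label{E4}
\end{equation}
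Some $P[\ell_Fg_j]$ is nonzero, so $\liminf|\Gamma_N|>0$. By (\ref{E1}) and (\ref{E2}), $\widehat\Psi(\tilde\rho)-\widehat\Psi(\rho_N)=-\{\Gamma_N+o_p(1)\}(\tilde\rho-\rho_N)$. Thus $\tilde\rho-\rho_N=O_p(N^{-1/2})$.

\emph{Step 3: the correction.} Put $b_N=(\Omega_N+\lambda_NI)^{-1}\Gamma_N$, so that $|b_N|\leq c/\lambda_N$, and
\[
\I_N=b_N'\Gamma_N=\max_b\{2b'\Gamma_N-b'\Omega_Nb-\lambda_N|b|^2\}.
\]
Fix $b$ with finitely many nonzero entries, apply (\ref{E4}), and take the supremum over such $b$. This gives $\liminf\I_N\geq\I$.

By (\ref{E1}), the bound (\ref{E2}) also holds at $\tilde\rho$. Hence $\hat b-b_N=O_p(N^{-1/2}\lambda_N^{-2})=o_p(1)$, and $\hat b'\widehat\Gamma(\tilde\rho)+\lambda_N=\I_N+o_p(1)$. Moreover,
\[
\widehat\Psi(\tilde\rho)=N^{-1}\textstyle\sum_i\mathbf g_N(z_i)-\Gamma_N(\tilde\rho-\rho_N)+O_p(N^{-1}).
\]
Substitution in (\ref{est}) yields
\begin{equation}
\sqrt N(\hat\rho-\rho_N)=\frac1{\sqrt N}\sum_{i=1}^N\frac{b_N'\mathbf g_N(z_i)}{\I_N}+o_p(1). \label{lin}
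\end{equation}
The terms are independent and centered. After division by $\sqrt N$ they are bounded by $c/(\lambda_N\sqrt N)\to0$. The variance of the sum is $V_N=b_N'\Omega_Nb_N/\I_N^2\leq1/\I_N$. Lindeberg's theorem completes the proof. \hfill$\square$

\subsection{Directions that respect the identities}

Let $\mathcal W$ be the class of functions $h$ on $\mathbb R$ such that $h\chi$ is the Fourier transform of an integrable function for every $\chi\in C_c^\infty$. It is an algebra, and it contains all $C^1$ functions and all transforms of finite measures. Wiener's lemma states that $1/h\in\mathcal W$ if $h\in\mathcal W$ has no zeros (Katznelson, 2004, Chapter VIII).

Let $\mathcal W^1$ consist of the $C^1$ functions with $h'\in\mathcal W$ and $h(-a)=\overline{h(a)}$. For such $h$ and a real even cutoff $\chi$, both $h\chi$ and $(h\chi)'$ are transforms of integrable functions. So on any bounded interval, $h$ equals the transform of a real function $m$ with $\int(1+|u|)|m(u)|du<\infty$. Under Assumptions A and B, $1/\varphi_Q\in\mathcal W^1$.

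\stmt{Lemma 5} Let Assumptions A and B hold, and let $k\in L^2(P)$ be real and orthogonal to $\mathcal H$. Put $K(\xi,s)=P[k\exp\{\ii(\xi x+s'e)\}]$ and $K_1(\xi,a)=K(\xi,(a,0,\dots,0))$. There is $\beta\in\mathcal W^1$ with $\beta(0)=0$ such that, with $S=S_T$,
\begin{equation}
K(\xi,s)=\Big[\frac{K_1(\xi,S)}{\varphi_Q(S)}+\varphi_G(\xi,S)\Big\{\sum_t\beta(s_t)-\beta(S)\Big\}\Big]\prod_t\varphi_Q(s_t). \label{tan}
\end{equation}

\medskip\noindent\emph{Proof.} Orthogonality says that (\ref{R2}) and (\ref{R3}) hold to first order in $\epsilon$ when $\varphi$ is replaced by $\varphi+\epsilon K$. By continuity this extends from rational to real arguments. Put
\[
\Lambda(a,b)=\frac{K(0,(a,b,-a-b,0,\dots,0))}{W(a,b)},\qquad\theta(a,b)=\Lambda(a,b)-\Lambda(a+b,0).
\]
These functions are $C^1$, because $P[|e|]$ and $P[|k||e|]$ are finite and $W$ has no zeros. The logarithmic derivative of (\ref{R2}) reads
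\[
\theta(a,b)+\theta(a+b,c)=\theta(b,c)+\theta(a,b+c).
\]
Define $\beta(a)=-\int_0^a\partial_2\theta(t,0)dt$. Differentiating the last display in $c$ at zero gives $\partial_2\theta(a,b)=\beta'(b)-\beta'(a+b)$. Since $\theta(a,0)=0$,
\[
\theta(a,b)=\beta(a)+\beta(b)-\beta(a+b).
\]

Next write (\ref{R3}) as $\varphi(\xi,s)=\varphi_1(\xi,S)\prod_{t\geq2}W(S_{t-1},s_t)/W(S_t,0)$. The product equals $\prod_t\varphi_Q(s_t)/\varphi_Q(S)$. Its logarithmic derivative is
\[
\sum_{t\geq2}\theta(S_{t-1},s_t)=\sum_t\beta(s_t)-\beta(S).
\]
Since $\varphi_1(\xi,S)=\varphi_G(\xi,S)\varphi_Q(S)$, the product rule gives (\ref{tan}).

Finally, $\beta'(a)=\partial_1\Lambda(a,0)-\partial_2\Lambda(a,0)$. At $(a,0)$, the numerator and denominator of $\Lambda$ and their first partial derivatives are transforms in $a$ of finite measures. The denominator is $|\varphi_Q(a)|^2>0$, so $\beta'\in\mathcal W$ by Wiener's lemma. As $k$ is real, $\theta(-a,-b)=\overline{\theta(a,b)}$, and so $\beta(-a)=\overline{\beta(a)}$. \hfill$\square$

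\stmt{Lemma 6} Let Assumptions A and B hold and let $\epsilon>0$. There are laws $G^\circ,Q^\circ$ within distance $\epsilon$ of $G,Q$, and centered functions $a_G\in L^2(G^\circ)$ and $a_Q\in L^2(Q^\circ)$, with the following properties. The law $Q^\circ$ has a smooth positive density with finite Fisher information. Under $P^\circ=P_{G^\circ,Q^\circ}$, with $\ell^\circ_F$ the score for $\rho$,
\begin{equation}
\Big\|\ell_F^\circ-E^\circ\Big[a_G(x,\alpha)+\sum_ta_Q(u_t)\,\Big|\,z\Big]\Big\|_{L^2(P^\circ)}\leq\sqrt{\I}+\epsilon . \label{lf}
\end{equation}

\medskip\noindent\emph{Proof.} Write $\Delta\prec M$ if the signed measure $\Delta$ has a density in $L^2(M)$ with respect to the probability measure $M$. We use two rules:
\begin{itemize}
\item[(i)] If $\Delta\prec M$ and $M\leq cM'$, then $\Delta\prec M'$.
\item[(ii)] The relation is preserved by products and by images under measurable maps, hence by convolutions.
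\end{itemize}
The second holds because the density of an image is a conditional expectation. A measure on pairs is always convolved in its second coordinate.

\emph{Step 1: the noise.} Apply Lemma 5 to $k=\ell_F-\ell^*$, which has mean zero. Let $\nu$ be a rescaling of the density proportional to $(\sin u/u)^4$. Its variance can be made as small as we wish, and its transform vanishes outside some interval $[-B,B]$.

Choose real $m_1,m_2$ with $\int(1+|u|)(|m_1|+|m_2|)du<\infty$ whose transforms equal $\beta$ and $1/\varphi_Q$ on $[-TB,TB]$. Let $q_0$ be the probability density proportional to $(|m_1|+|m_2|)/(1+|u|)$. It has a finite second moment, and $m_1,m_2\prec q_0$. For $0<p<1$ put
\[
q=\tfrac12(q_0+Q*q_0),\qquad\pi=(1-p)\sum_{j\geq0}p^jq^{*j}.
\]
Then $q*\pi\leq\pi/p$, and the second moment of $\pi$ tends to zero with $p$. Define
\[
G^\circ=G*\pi,\qquad Q^\circ=Q*\nu*\pi .
\]
The density of $Q^\circ$ is smooth and positive, and its Fisher information is at most $\mathcal J$.

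The law $P^\circ$ is that of $z^\circ=(x,e+\zeta)$, where $\zeta=\zeta_01_T+(\zeta_1,\dots,\zeta_T)'$. Here $\zeta_0\sim\pi$ and $\zeta_t\sim\nu*\pi$ are independent of each other and of $(x,\alpha,u)$. Choosing first $\nu$ and then $p$ makes $E|\zeta|^2$ and both distances arbitrarily small.

\emph{Step 2: the nuisance scores.} Let $\Delta_1$ be the image of $k\,dP$ under $z\mapsto(x,e_1)$. Then $\Delta_1\prec G*Q$, and its transform is $K_1$. Put
\[
\Delta_G=(\Delta_1*m_2-G*m_1)*\pi,\qquad\Delta_Q=Q^\circ*m_1 .
\]
Both have total mass zero, since $P[k]=0$ and $\beta(0)=0$. By (i) and (ii),
\[
\Delta_G\prec G*q*\pi\leq G^\circ/p,\qquad\Delta_Q\prec Q^\circ*q\leq Q^\circ/p .
\]
So $a_G=d\Delta_G/dG^\circ$ and $a_Q=d\Delta_Q/dQ^\circ$ are centered and square integrable.

Denote Fourier transforms by hats. The conditional expectation in (\ref{lf}), multiplied by $dP^\circ$, has transform
\[
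\Big[\widehat\Delta_G(\xi,S)+\varphi_{G^\circ}(\xi,S)\sum_t\widehat m_1(s_t)\Big]\prod_t\varphi_{Q^\circ}(s_t).
\]
This equals $K(\xi,s)\widehat\pi(S)\prod_t\widehat\nu(s_t)\widehat\pi(s_t)$. Indeed, both sides vanish if some $|s_t|>B$. Otherwise $|S|\leq TB$, and the equality is (\ref{tan}). The latter expression is the transform of $E[k(z)\mid z^\circ]\,dP^\circ$. By uniqueness of transforms, the conditional expectation in (\ref{lf}) is $E[k(z)\mid z^\circ]$.

\emph{Step 3: the score for $\rho$.} Integrating by parts in $u$ and comparing with (\ref{ibp}) for $P^\circ$ gives $\ell_F^\circ=E[\psi(u)'F(e+\zeta)\mid z^\circ]$. By independence of $\zeta$, we also have $E[\ell_F(z)\mid z^\circ]=E[\psi(u)'Fe\mid z^\circ]$. The function inside the norm in (\ref{lf}) is therefore
\[
E[\ell^*(z)+\psi(u)'F\zeta\mid z^\circ].
\]
Its norm is at most $\sqrt{\I}+(\mathcal J\,E|F\zeta|^2)^{1/2}$. \hfill$\square$

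\subsection{Proof of Theorem 2(B) and (C)}

We use three standard results.
\begin{itemize}
\item A family whose root density is continuously differentiable in the parameter, and whose information is finite and continuous, is differentiable in quadratic mean (DQM); see van der Vaart (1998, Lemma 7.6).
\item DQM passes to any function of the data, and the new score is the conditional expectation of the old one (Le Cam and Yang, 1988).
\item In an i.i.d.\ DQM family with scalar parameter $h$ and information $\I'>0$ at zero, every estimator $\check h$ satisfies
\[
\sup_{\mathcal T}\liminf_N\max_{t\in\mathcal T}E_{t/\sqrt N}\,L(\sqrt N\check h-t)\geq E\,L(Z/\sqrt{\I'}),
\]
where $\mathcal T$ ranges over finite sets (van der Vaart, 1998, Theorem 8.11).
\end{itemize}
If $\I'=0$, the last inequality holds with $\sup L$ on the right. To see this, append an independent $N(\epsilon h,1)$ variable to each observation and let $\epsilon\to0$.

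\emph{Reduction to random effects.} Consider a path $(\rho+h,G_h,Q_h)$ with $\operatorname{dist}(G_0,G)+\operatorname{dist}(Q_0,Q)<\delta$ that is continuous at $h=0$ for these distances. For $h=t/\sqrt N$, draw the pairs $(x_i,\alpha_i)$ independently from $G_h$. By the law of large numbers for uniformly integrable arrays, the resulting parameter lies in $\mathcal U_N(\delta)$ with probability tending to one. As $L$ is bounded, $R_N(\check\rho,\delta)$ is at least the risk in this i.i.d.\ model minus $o(1)$. To prove (\ref{lower}), it thus suffices to find such paths that are DQM with information at most $\I$ plus an arbitrarily small amount.

\emph{Part (B).} Take the objects of Lemma 6. At the cost of a further $\epsilon$ in (\ref{lf}), we may assume that $a_G$ is bounded, and that $a_Q$ is smooth and bounded with bounded derivative. Put
\[
dG_h=(1-ha_G)dG^\circ,\qquad dQ_h=(1-ha_Q)dQ^\circ ,
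\]
and let $f_h$ be the density of $Q_h$. With respect to $G^\circ$ times Lebesgue measure, $(x,\alpha,\widetilde y)$ has density $(1-ha_G)\prod_tf_h(u_t)$, where $u=e-\alpha1_T$ and $e=D(\rho+h)\widetilde y$. This density is positive and smooth in $h$ near zero. Its score is
\[
-\frac{a_G}{1-ha_G}-\sum_t\frac{a_Q(u_t)}{1-ha_Q(u_t)}-\sum_t\frac{f_h'(u_t)}{f_h(u_t)}\{F(\rho+h)e\}_t .
\]
The second moment of the score is continuous in $h$ by dominated convergence, so the family is DQM. The score of the observed data $(x,\widetilde y)$ at $h=0$ is the function inside the norm in (\ref{lf}). Its information is at most $(\sqrt{\I}+2\epsilon)^2$. This proves (\ref{lower}).

Suppose $\hat\rho$ did not attain the bound. Then along a subsequence there would be parameters in $\mathcal U_N(\delta_N)$, with $\delta_N\to0$, whose limiting risk exceeds $E\,L(Z/\sqrt{\I})$. This contradicts part (A), whose proof applies to subsequences.

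\emph{Part (C).} Let $G^\circ=G*N(0,\tau^2)$ and $(x,e^\circ)\sim P^\circ=P_{G^\circ,Q}$. Let the coefficient be $\rho+h$ and the true residual be $(I_T-h\bar F)e^\circ$. The matrix $I_T-h\bar F$ multiplies $1_T$ by $c_h=1-h\kappa(T-1)$ and its orthogonal complement by $1+h\kappa$. Given $(x,\alpha)\sim G$, the residual is therefore $N(c_h\alpha1_T,\ \sigma_h^2I_T+\tau_h^21_T1_T')$, where
\[
\sigma_h=(1+h\kappa)\sigma,\qquad\tau_h^2=c_h^2(\sigma^2/T+\tau^2)-\sigma_h^2/T .
\]
For small $h$, $\tau_h^2>0$. This is then the model with errors $N(0,\sigma_h^2)$ and effects $c_h\alpha+\tau_hZ$.

The data are equivalent to $(x,D(\rho)\widetilde y)=(x,M_he^\circ)$, where
\[
M_h=\{I_T+hF(\rho+h)\}(I_T-h\bar F)=I_T+hA+O(h^2).
\]
Given $(x,\alpha)$ this is a smooth normal family, and $E\alpha^2<\infty$, so the path is DQM. By (\ref{ibp}), its score at zero is $\ell_A$ computed under $P^\circ$. By (\ref{N2}), its information is $\I_0+|d|^2E(\mu_*^\circ)^2/\sigma^2$, with $\mu_*^\circ=E[\alpha+\tau Z\mid x,v+\tau Z]$. Conditioning first on $(x,v,Z)$ gives $\|\mu_*^\circ\|_2\leq\|\mu_*\|_2+\tau$. Let $\tau\to0$. \hfill$\square$

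\subsection{Proof of Theorem 3}

(A) We showed above that $\ell^*=\ell^{\mu_*}$. The three predictors are projections of $\alpha$ on increasing spaces that contain $v$. The difference of two consecutive predictors is thus orthogonal to $v$ and to the earlier predictors. Orthogonality of the three terms follows from (\ref{lmu}).

Since $\I_0=\operatorname{tr}(FF')-2T(T-1)\kappa^2$, the Schur complement of the $\sigma^2$ entry in (\ref{BM}) is $\I_0+|d|^2E\mu^2/\sigma^2$. Together with (\ref{N2}), this gives the formulas.

(B) Equality holds exactly when $\mu_*=c_1v+c_2x$ almost surely for some constants $c_1,c_2$. The conditional density $p(v\mid x)$ is smooth and positive. Differentiating it gives Tweedie's formula, $\mu_*=v+(\sigma^2/T)\,\partial_v\log p(v\mid x)$. So linearity holds exactly when $v$ given $x$ is normal, with constant variance and mean proportional to $x$. After division of characteristic functions by that of $N(0,\sigma^2/T)$, this is the stated condition on $\alpha$.

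For unboundedness, take $\rho=1$, so that $\I_0=0$. Let $x=1$, and let $\alpha$ equal $a$ with probability $\sigma^2\omega^2/a^2$ and zero otherwise. The predictor $a1\{v>a/2\}$ has mean squared error $a^2\Pr\{Z>a\sqrt T/(2\sigma)\}$, which tends to zero as $a\to\infty$. Hence $E\mu_*^2\to\sigma^2\omega^2$. Also $\gamma\to0$, so
\[
\I/\I_{M1}\to1+1/(T\omega^2).
\]
Now take $\omega$ small. For fixed $G$ the ratio is continuous in $\rho$, so it is also unbounded over $|\rho|<1$.

(C) Let $w_i=He_i(\rho)$. We have $N^{-1}\sum_iw_i'Fe_i(\rho)\to_p\sigma^2\operatorname{tr}(HF)=-\sigma^2(T-1)\kappa$. By (\ref{res}),
\[
\sqrt N(\hat\sigma^2-\sigma^2)=\frac1{\sqrt N}\sum_i\Big(\frac{|w_i|^2}{T-1}-\sigma^2\Big)+2\kappa\sigma^2\sqrt N(\hat\rho-\rho)+o_p(1).
\]
Apply (\ref{N1}) at $P_N$ with $C=H$. Normal integration by parts turns it into $P_N[\mathbf g_N\{|w|^2-(T-1)\sigma^2\}]=0$. The sum above is thus uncorrelated with the sum in (\ref{lin}), and Lindeberg's theorem gives the limit. The last claim follows by inverting (\ref{BM}). \hfill$\square$

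\subsection{Proof of Theorem 4}

For $\rho\geq-1$ we have $1_T'F1_T=\sum_{t=1}^{T-1}(1+\rho+\dots+\rho^{t-1})\geq1$, so $\kappa\neq0$. If $Q$ is normal, $\I_S=0$ by (\ref{N1}).

Conversely, let $\I_S=0$ and apply Lemma 5 to $k=\ell_{\bar F}$. By (\ref{ibp}), $K(0,s)=\kappa(S1_T-s)'\nabla_s\varphi(0,s)$. For $|S|$ small, $\varphi_G(0,S)\neq0$, so we may divide (\ref{tan}) by $\varphi(0,s)$. With $l=\varphi_Q'/\varphi_Q$ and $\tilde\beta(a)=\beta(a)+\kappa a\,l(a)$, we find that
\[
\kappa S\sum_tl(s_t)-\sum_t\tilde\beta(s_t)
\]
depends on $s$ only through $S$. The individual $s_t$ are unrestricted here.

Compare the vectors $(a,b,S-a-b,0,\dots,0)$ and $(a+b,0,S-a-b,0,\dots,0)$, and recall that $l(0)=\tilde\beta(0)=0$. This gives
\[
\kappa S\{l(a)+l(b)-l(a+b)\}=\tilde\beta(a)+\tilde\beta(b)-\tilde\beta(a+b)
\]
for all $a,b$ and all small $S$. The right side does not depend on $S$, so $l$ is additive. Being continuous, it is linear. Hence $\log\varphi_Q$ is quadratic and $Q$ is normal. \hfill$\square$

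\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{4pt}

Ahn, S. C., and P. Schmidt (1995): ``Efficient Estimation of Models for Dynamic Panel Data,'' \emph{Journal of Econometrics}, 68, 5--27.

Arellano, M., and S. Bond (1991): ``Some Tests of Specification for Panel Data: Monte Carlo Evidence and an Application to Employment Equations,'' \emph{Review of Economic Studies}, 58, 277--297.

Bai, J. (2013): ``Fixed-Effects Dynamic Panel Models, a Factor Analytical Method,'' \emph{Econometrica}, 81, 285--314.

Bai, J. (2023): ``Efficiency of QMLE for Dynamic Panel Data Models with Interactive Effects,'' arXiv:2312.07881.

Barbosa, J. D., and M. J. Moreira (2017): ``Likelihood Inference and the Role of Initial Conditions for the Dynamic Panel Data Model,'' arXiv preprint; also cemmap working paper CWP04/17. Published in \emph{Journal of Econometrics}, 221 (2021). Theorem numbers refer to the preprint.

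Bickel, P. J., and C. A. J. Klaassen (1986): ``Empirical Bayes Estimation in Functional and Structural Models, and Uniformly Adaptive Estimation of Location,'' \emph{Advances in Applied Mathematics}, 7, 55--69.

Bonhomme, S. (2012): ``Functional Differencing,'' \emph{Econometrica}, 80, 1337--1385.

Carrasco, M., and J.-P. Florens (2000): ``Generalization of GMM to a Continuum of Moment Conditions,'' \emph{Econometric Theory}, 16, 797--834.

Chamberlain, G., and M. J. Moreira (2009): ``Decision Theory Applied to a Linear Panel Data Model,'' \emph{Econometrica}, 77, 107--133.

Feuerverger, A., and P. McDunnough (1981): ``On the Efficiency of Empirical Characteristic Function Procedures,'' \emph{Journal of the Royal Statistical Society B}, 43, 20--27.

Hahn, J., and G. Kuersteiner (2002): ``Asymptotically Unbiased Inference for a Dynamic Panel Model with Fixed Effects When Both $n$ and $T$ Are Large,'' \emph{Econometrica}, 70, 1639--1657.

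Hirano, K. (2002): ``Semiparametric Bayesian Inference in Autoregressive Panel Data Models,'' \emph{Econometrica}, 70, 781--799.

Horowitz, J. L., and M. Markatou (1996): ``Semiparametric Estimation of Regression Models for Panel Data,'' \emph{Review of Economic Studies}, 63, 145--168.

Katznelson, Y. (2004): \emph{An Introduction to Harmonic Analysis}, 3rd ed. Cambridge University Press.

Kotlarski, I. (1967): ``On Characterizing the Gamma and the Normal Distribution,'' \emph{Pacific Journal of Mathematics}, 20, 69--76.

Kruiniger, H. (2013): ``Quasi ML Estimation of the Panel AR(1) Model with Arbitrary Initial Conditions,'' \emph{Journal of Econometrics}, 173, 175--188.

Kruiniger, H. (2025): ``A Further Look at Modified ML Estimation of the Panel AR(1) Model with Fixed Effects and Arbitrary Initial Conditions,'' arXiv:2508.20753.

Lancaster, T. (2002): ``Orthogonal Parameters and Panel Data,'' \emph{Review of Economic Studies}, 69, 647--666.

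Le Cam, L., and G. L. Yang (1988): ``On the Preservation of Local Asymptotic Normality under Information Loss,'' \emph{Annals of Statistics}, 16, 483--520.

Moreira, M. J. (2009): ``A Maximum Likelihood Method for the Incidental Parameter Problem,'' \emph{Annals of Statistics}, 37, 3660--3696.

Park, B. U., R. C. Sickles, and L. Simar (2007): ``Semiparametric Efficient Estimation of Dynamic Panel Data Models,'' \emph{Journal of Econometrics}, 136, 281--301.

Pfanzagl, J. (1993): ``Incidental versus Random Nuisance Parameters,'' \emph{Annals of Statistics}, 21, 1663--1691.

Reiers\o l, O. (1950): ``Identifiability of a Linear Relation between Variables Which Are Subject to Error,'' \emph{Econometrica}, 18, 375--389.

van der Vaart, A. W. (1998): \emph{Asymptotic Statistics}. Cambridge University Press.

Zhang, X. (2026): ``An Entropy-Adjusted Invariant Likelihood for Incidental Parameters,'' arXiv:2611.31707.

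\endgroup
\end{document}
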